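# AN OPTIMAL ITERATIVE PROCEDURE FOR QUANTUM *I*-PROJECTIONS ONTO THE INTERSECTION OF CONVEX SETS

Claude

*Autonomous unpublished manuscript*

Let $r$ be a positive definite $d\times d$ density matrix, and let $\mathscr E_1,\dots,\mathscr E_t$ be closed, convex sets of density matrices with a common point. We seek the member of the intersection having the least relative entropy $H$ with respect to $r$, using only $I$-projections onto the individual sets. For probability vectors this is the problem of Dykstra (1985).

We give a procedure which makes one exact projection onto each set per cycle and always converges to the solution. After $n$ cycles, a weighted average of the iterates has relative entropy at most $H$, and its mean trace distance from the sets is $O((H+\sqrt H)/n)$, with an absolute constant. For $t\ge2$ and $n\ge H$, no deterministic method making as many projections has a better worst-case order in all dimensions. The procedure also minimizes a linear function plus the trace distance between the outputs of two quantum channels to within $\varepsilon$ in $O(\varepsilon^{-1}\ln d)$ steps, where matrix multiplicative weights gives $O(\varepsilon^{-2}\ln d)$.

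*Key words and phrases.* $I$-projections, quantum relative entropy, convexity, iterative projections, area convexity, oracle complexity.

## 1. Introduction.

By a *state* we mean a positive semidefinite complex matrix of finite order and trace one. The $I$-divergence, or relative entropy, of a state $p$ with respect to a state $q$ is

$$I(p\|q)=\operatorname{tr}p(\ln p-\ln q), \tag{1.1}$$

taken to be infinite unless the range of $p$ lies in that of $q$. Diagonal states are probability vectors, and for them (1.1) is the Kullback–Leibler number. For Hermitian matrices we write $\langle A,B\rangle=\operatorname{tr}AB$. The trace norm is $\|\cdot\|_1$ and the operator norm is $\|\cdot\|_\infty$. A *channel* is a completely positive, trace preserving linear map.

We use the following standard facts. The divergence is jointly convex and lower semicontinuous. A channel increases neither the trace norm of a Hermitian matrix nor the divergence (Lindblad, 1975). Finally (Hiai, Ohya and Tsukada, 1981),

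$$\|p-q\|_1^2\le 2I(p\|q). \tag{1.2}$$

Fix a positive definite state $r$ of order $d$, and put $F(q)=I(q\|r)$. The $I$-projection of $r$ onto a closed, convex set of states is the minimizer of $F$ over the set. More generally, for Hermitian $g$, the minimizer of $F(q)+\langle g,q\rangle$ is the $I$-projection of $\exp(\ln r-g)$. Such problems arise in maximum entropy estimation and in fitting log-linear or Gibbs models. The constraint set is often an intersection $\cap_1^t\mathscr E_j$ of sets which are easy to handle one at a time.

For probability vectors, Csiszár (1975) proved that cyclic projections solve the problem when the sets are linear. Dykstra (1985) introduced correction factors to handle convex sets, and proved convergence under a side condition on the iterates. That condition is discussed by Winkler (1990), and Bhattacharya (2006) treats general sample spaces under further assumptions. Bauschke and Lewis (2000) extend the procedure to a class of Bregman distances, provided the intersection meets the interior of the domain.

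We ask how fast the problem can be solved when nothing is assumed about the dimension or the position of the sets. For iterative proportional fitting, the familiar argument based on (1.2) bounds the error in the constraints by a multiple of $n^{-1/2}$ (Altschuler, Weed and Rigollet, 2017). Matrix multiplicative weights gives the same order for states (Arora and Kale, 2007). Recent work on rates for linear constraints includes Peyré (2026) and Chen and Xu (2026). The usual devices for acceleration are not directly available. Mirror prox (Nemirovski, 2004), with a Euclidean norm on the multipliers, reaches order $1/n$ but loses the square root of their dimension. Smoothness relative to the entropy does not by itself permit acceleration (Aguirre and Ostrovskii, 2026).

In the commutative case, Sherman (2017) found a way around such obstacles. For games between a simplex and a cube, he measures the multiplier in a norm weighted by the current distribution and obtains order $1/n$. Jambulapati, Sidford and Tian (2019) applied this to optimal transport. Jambulapati and Tian (2023) allowed the distribution to be a state, with the multiplier still a vector in a cube. In our problem the multiplier is itself a matrix, bounded in operator norm, and we show below that the matrix version of Sherman's function is not even convex.

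The purpose of this paper is to obtain the order $1/n$ when both variables are matrices. We know of no earlier bound of this order whose dependence on the dimension is at most logarithmic. Section 2 gives the procedure, Section 3 shows that its rate is optimal among deterministic methods, and Section 4 applies it to prescribed marginals. Projections and matrix functions are assumed to be computed exactly.

Our main device is to replace $\|U\|_1$ by the mean of $\|U+\xi m\|_1$, where $m$ is formed from the current iterate and $\xi$ is a scalar random variable. Frenkel (2023) discovered that integrals of this kind represent relative entropy; see also Hirche and Tomamichel (2024) and Cheng and Liu (2025). Inequality (2.7) below is a variant of their formulas, which we prove by the Cauchy averaging of Lloyd (1969). What appears to be new is the use of such an integral as a smoothing. The idea of a weight depending on the iterate is Sherman's, and the reuse of the latest gradient is the optimistic step of Rakhlin and Sridharan (2013).

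The only property of projections that we need is the matrix form of Csiszár's inequality.

**THEOREM 1.1.** *If $p$ minimizes $F_g(q)=F(q)+\langle g,q\rangle$ over a convex set $\mathscr K$ of states, then*

$$F_g(q)\ge F_g(p)+I(q\|p)\qquad\text{for all }q\in\mathscr K. \tag{1.3}$$

**PROOF.** Let $q_s=(1-s)p+sq$. By (1.1),

$$(1-s)F_g(p)+sF_g(q)=F_g(q_s)+(1-s)I(p\|q_s)+sI(q\|q_s)\ge F_g(p)+sI(q\|q_s).$$

Subtract $F_g(p)$, divide by $s$, and let $s\downarrow0$. ∎

## 2. The procedure.

It is convenient to treat a more general problem, of which the intersection problem is a special case (Corollary 2.1). Let $\mathscr K$ be a nonempty, closed, convex set of states of order $d$, and let $\Pi(g)$ be the minimizer of $F_g$ over $\mathscr K$. Let $\Phi_1,\Phi_2$ be channels with the same output space. Put

$$Q=(\Phi_1-\Phi_2)/2,\qquad M=(\Phi_1+\Phi_2)/2,$$

with adjoints $Q^*,M^*$. We wish to minimize $F(q)$ over $\mathscr K$ subject to $Qq=0$.

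Let $\xi$ be a random variable with density

$$w(\xi)=\frac{6}{\pi(1+\xi^2)(4+\xi^2)}.$$

This is twice the Cauchy density of scale 1 minus the Cauchy density of scale 2. Put $\kappa=E|\xi|=(4/\pi)\ln2<1$. For a pair $x=(U,m)$ of Hermitian matrices on the output space, define

$$\Psi(x)=E\|U+\xi m\|_1-\kappa\operatorname{tr}m,$$

$$Y(x)=E\operatorname{sgn}(U+\xi m),\qquad Z(x)=E\,\xi\operatorname{sgn}(U+\xi m)-\kappa\mathbf 1, \tag{2.1}$$

where $\operatorname{sgn}0=0$. The function $\Psi$ is convex and positively homogeneous. It is nonnegative because $\|U+\xi m\|_1\ge\operatorname{sgn}(\xi)\operatorname{tr}(U+\xi m)$. Clearly $\|Y\|_\infty\le1$ and $-2\kappa\mathbf 1\le Z\le0$. Writing $\omega(x)=(Y(x),Z(x))$, and adding the inner products of the two components, we have

$$\langle\omega(x),x'\rangle\le\Psi(x')\quad\text{for all }x',\text{ with equality at }x'=x. \tag{2.2}$$

The algorithm involves the constant $b=1024$, a Hermitian cost matrix $C$, and positive weights with $c_{n-1}\le c_n\le2c_{n-1}$. We set $a_0=c_0$ and $a_n=c_n-c_{n-1}$.

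**ALGORITHM.**

1. Let $p_0=\Pi(0)$ and $S_0=V_0=Y_0=Z_0=0$.
2. For $n\ge1$, form $g_n=S_{n-1}+c_n(C+Q^*Y_{n-1}-M^*Z_{n-1})$ and project: $p_n=\Pi\big(g_n/(bc_n)\big)$.
3. Set $V_n=V_{n-1}+c_nQp_n$ and $(Y_n,Z_n)=\omega(V_n,\,c_nMp_n)$.
4. Set $S_n=S_{n-1}+c_n(C+Q^*Y_n)$, and return to step 2.

The expectations in step 3 require no sampling. When $m$ is positive definite, we shall see that

$$Y=\tfrac2\pi\operatorname{Im}\big[2\ln(m+iU)-\ln(2m+iU)\big],\qquad Z=\tfrac4\pi\operatorname{Re}\big[\ln(2m+iU)-\ln(m+iU)\big]-\kappa\mathbf 1. \tag{2.3}$$

Here $\ln$ is the principal logarithm, $\operatorname{Re}A=(A+A^*)/2$ and $\operatorname{Im}A=(A-A^*)/2i$.

The second derivative of $\operatorname{tr}m\ln m$ at $m>0$ in a Hermitian direction $\Delta$ is

$$\chi_m(\Delta)=\int_0^\infty\operatorname{tr}\big[(m+\tau)^{-1}\Delta\big]^2\,d\tau .$$

It satisfies $\chi_{sm}=\chi_m/s$. It decreases as $m$ increases in the matrix order, because $\operatorname{tr}A\Delta A\Delta$ increases with $A\ge0$.

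A small example explains why $\Psi$ is needed. The natural matrix version of Sherman's function is $\operatorname{tr}qY^2+\alpha\operatorname{tr}q\ln q$, for $\|Y\|_\infty\le1$. With $e_{jk}$ the matrix units of order 3, take

$$q=\operatorname{diag}(1-2\varepsilon,\varepsilon,\varepsilon),\qquad Y=\tfrac12(e_{12}+e_{21}).$$

Move $q$ in the direction $-\sqrt\varepsilon\,(e_{13}+e_{31})$ and $Y$ in the direction $e_{23}+e_{32}$. The second derivative is $4\varepsilon-2\sqrt\varepsilon+O(\alpha\varepsilon\ln(1/\varepsilon))$, which is negative for small $\varepsilon$. Thus no choice of $\alpha$ makes the function convex.

We now state the main result. The letter $K$ denotes an absolute constant, which may change between statements.

**THEOREM 2.1.** *Suppose that $Qq=0$ for some $q\in\mathscr K$. Let $p^*$ minimize $F$ among such $q$, and put $H=F(p^*)$. Run the algorithm with $C=0$ and $c_n=(n+3)(n+4)(n+5)$, and let $\bar p_n=c_n^{-1}\sum_{k=0}^na_kp_k\in\mathscr K$. Then:*

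(a) *For every $n\ge1$, $F(\bar p_n)\le H$ and $\|Q\bar p_n\|_1\le K(H+\sqrt H)/n$.*

(b) *$I(p^*\|p_n)\to0$. In particular $p_n\to p^*$ and $\bar p_n\to p^*$.*

(c) *If there is a Hermitian $f$ with $\|f\|_\infty\le\Lambda$ such that $F(q)+\langle f,Qq\rangle\ge H$ on $\mathscr K$, then $I(p^*\|p_n)\le K\Lambda^2(1+H)/n^2$.*

The proof rests on three lemmas. We use the second differences

$$\Omega(X;\Delta)=\|X+\Delta\|_1+\|X-\Delta\|_1-2\|X\|_1,\qquad \Omega_\Psi(x;h)=\Psi(x+h)+\Psi(x-h)-2\Psi(x).$$

Each is nonnegative, and is even and convex in its second argument. In particular, $\Omega(X;s\Delta)$ is nondecreasing in $|s|$.

**LEMMA 2.1.** *Let $m>0$, let $U$ and $\Delta$ be Hermitian, and let $a$ be a measurable real function with $|a(\xi)|\le\theta(1+|\xi|)$. Then*

$$E\,\Omega(U+\xi m;\,a(\xi)\Delta)\le8\theta^2\chi_m(\Delta). \tag{2.4}$$

**PROOF.** Write $L(A)=\ln|\det A|$. Since $\pi|x|=\int_0^\infty\ln(1+x^2/\tau^2)\,d\tau$, every Hermitian $X$ satisfies

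$$\|X\|_1=\frac2\pi\int_0^\infty[L(\tau+iX)-L(\tau\mathbf 1)]\,d\tau,$$

and the integrand is nonnegative.

For $\tau>0$, the polynomial $z\mapsto\det(\tau+iU+izm)$ has no zero with $\operatorname{Im}z\le0$, since there the matrix has positive definite Hermitian part. For $\operatorname{Im}z>0$, the mean of $\ln|\cdot-z|$ under the Cauchy law of scale $s$ is $\ln|-is-z|$. On factoring the polynomial, we see that the mean of $L(\tau+iU+i\xi m)$ under this law is $L(\tau+sm+iU)$. Tonelli's theorem now gives

$$E\|U+\xi m\|_1=\frac2\pi\int_0^\infty\big[2L(\tau+m+iU)-L(\tau+2m+iU)-L(\tau\mathbf 1)\big]\,d\tau. \tag{2.5}$$

Let $A=N+iU'$ with $N>0$ and $U'$ Hermitian. The second derivative of $L$ at $A$ in the direction $i\Delta$ is $\operatorname{Re}\operatorname{tr}(A^{-1}\Delta)^2$. We have $A^{-1}=N^{-1/2}TN^{-1/2}$, where $T=(\mathbf 1+iN^{-1/2}U'N^{-1/2})^{-1}$ is a contraction. By the Cauchy–Schwarz inequality,

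$$|\operatorname{tr}(A^{-1}\Delta)^2|\le\operatorname{tr}(N^{-1}\Delta)^2,$$

whatever $U'$ may be. Taking second differences in (2.5), we obtain

$$E\,\Omega(U+\xi m;\Delta)\le\tfrac2\pi\big[2\chi_m(\Delta)+\chi_{2m}(\Delta)\big]=\tfrac5\pi\chi_m(\Delta). \tag{2.6}$$

Replace $m$ by $sm$ and change variables. This gives $\int w(y/s)\,\Omega(U+ym;\Delta)\,dy\le(5/\pi)\chi_m(\Delta)$. Let $s\to\infty$. As $w(0)=3/(2\pi)$, monotone convergence yields

$$\int_{-\infty}^\infty\Omega(U+ym;\Delta)\,dy\le\tfrac{10}3\chi_m(\Delta). \tag{2.7}$$

Finally, write $w(y)=\int_{|y|}^\infty|w'(R)|\,dR$. For $|y|<R$ we have $\Omega(X;a(y)\Delta)\le\Omega(X;\theta(1+R)\Delta)$. By (2.7), the left side of (2.4) is therefore at most

$$\tfrac{10}3\theta^2\chi_m(\Delta)\int_0^\infty(1+R)^2|w'(R)|\,dR=\tfrac{10}3\big(w(0)+1+\kappa\big)\theta^2\chi_m(\Delta)\le8\theta^2\chi_m(\Delta).\qquad∎$$

Formula (2.3) also follows from (2.5). For $m>0$, the first derivatives of the integrand in $U$ and $m$ are bounded and $O(\tau^{-2})$, locally uniformly. So $\Psi$ is differentiable there, and by (2.2) its gradient is $\omega$. Differentiating under the integral and using $\ln A=\int_0^\infty[(1+\tau)^{-1}-(A+\tau)^{-1}]\,d\tau$ gives (2.3).

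The next lemma replaces $\chi$ by the divergence. It also allows the smoothing to be based at a neighboring state.

**LEMMA 2.2.** *Let $q_0,q,q'$ be states, $\Delta=q'-q$, and $U$ Hermitian. If $\theta\ge1$ and $|\alpha|,|\beta|\le\theta$, then*

$$\Omega_\Psi\big((U,Mq_0);(\alpha Q\Delta,\beta M\Delta)\big)\le84\,\theta^2I(q'\|q)+I(q\|q_0). \tag{2.8}$$

**PROOF.** Put $m=Mq_0$. The left side equals $E\,\Omega(U+\xi m;\alpha Q\Delta+\beta\xi M\Delta)$. The direction here is the average of $(\beta\xi+\alpha)\Phi_1\Delta$ and $(\beta\xi-\alpha)\Phi_2\Delta$. By convexity it suffices to bound

$$E\,\Omega\big(U+\xi m;\,a(\xi)(p'-p)\big), \tag{2.9}$$

where $|a(\xi)|\le\theta(1+|\xi|)$ and $p_0,p,p'$ denote, in this proof only, the images of $q_0,q,q'$ under one of the two channels. We have $m\ge p_0/2$, and

$$J:=I(p'\|p)\le I(q'\|q),\qquad J_0:=I(p\|p_0)\le I(q\|q_0).$$

Mixing each of $m,p_0,p,p'$ with the same small proportion of the uniform state preserves these inequalities, and (2.9) is continuous. So we may assume that all four are positive definite.

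Let $P$ be the positive part of $p'-2p$, and let $T$ be the orthogonal projector onto its range. Apply the measurement $(T,\mathbf 1-T)$, and then the variational inequality for the divergence of two-point distributions. This gives

$$J\ge\langle T,p'\rangle-\ln\big(1+(e-1)\langle T,p\rangle\big)\ge\langle T,p'-2p\rangle=\operatorname{tr}P.$$

In the same way, the positive part $P_0$ of $p-2p_0$ has trace at most $J_0$.

Since $p'\le2p+P$, we have $(1-s)p+sp'\le\frac{1+s}2(2p+P)$ for $0\le s\le1$. Taylor's formula gives

$$J=\int_0^1(1-s)\,\chi_{(1-s)p+sp'}(p'-p)\,ds\ge(4\ln2-2)\,\chi_{2p+P}(p'-p).$$

Hence $\chi_{2p+P}(p'-p)\le1.3J$.

Now let $m'=m+(2P_0+P)/8$. Then $2p+P\le4p_0+2P_0+P\le8m'$, so $\chi_{m'}(p'-p)\le10.4J$. By Lemma 2.1, the quantity (2.9) with $m'$ in place of $m$ is at most $83.2\,\theta^2J$. The function $\Omega$ is 4-Lipschitz in its first argument for the trace norm. Replacing $m'$ by $m$ therefore costs at most $4\kappa\operatorname{tr}(m'-m)\le J_0+J/2$. This proves (2.8). ∎

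Along the run of the algorithm, write

$$m_n=Mp_n,\qquad x_n=(V_n,c_nm_n),\qquad \omega_n=(Y_n,Z_n),\qquad \Psi_n=\Psi(x_n).$$

Since $\Psi\ge0$ and $\Psi_0=0$, property (2.2) holds for $\omega_0=0$ and $x_0$ as well. Put $\ell_0=ba_0F(p_0)$, and $\ell_n=ba_nF(p_n)+c_n\langle C,p_n\rangle$ for $n\ge1$.

**LEMMA 2.3.** *For every $n\ge0$ and $q\in\mathscr K$,*

$$\Psi_n+\sum_{k=0}^n\ell_k+(b-336)c_nI(q\|p_n)\le bc_nF(q)+\langle S_n,q\rangle-c_n\langle Z_n,Mq-m_n\rangle. \tag{2.10}$$

**PROOF.** Define

$$W_n(q)=bc_nF(q)+\langle S_n-c_nM^*Z_n,q\rangle,\qquad \zeta_n=c_n\langle Z_n,m_n\rangle .$$

The assertion is that

$$W_n(q)\ge\sum_{k=0}^n\ell_k+\Psi_n-\zeta_n+(b-336)c_nI(q\|p_n). \tag{2.11}$$

For $n=0$ this follows from (1.3). Let $n\ge1$, and let $\delta$ denote the increment from $n-1$ to $n$. All divergences below are finite by (1.3).

The linear part of $W_n$ differs from $g_n$ by $c_n(Q^*\delta Y-M^*\delta Z)$. Thus (1.3) gives

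$$W_n(q)\ge W_n(p_n)+bc_nI(q\|p_n)+c_n\langle\delta Y,Q(q-p_n)\rangle-c_n\langle\delta Z,M(q-p_n)\rangle. \tag{2.12}$$

Next let $B=\Psi_{n-1}-\langle\omega_n,x_{n-1}\rangle$. Since $\Psi_n=\langle Y_n,V_n\rangle+\zeta_n$ by (2.2),

$$c_n\langle Y_n,Qp_n\rangle=\langle Y_n,V_n-V_{n-1}\rangle=\delta\Psi-\zeta_n+B+c_{n-1}\langle Z_n,m_{n-1}\rangle .$$

Consequently,

$$\begin{aligned}
W_n(p_n)-W_{n-1}(p_n)&=\ell_n+c_n\langle Y_n,Qp_n\rangle-\zeta_n+c_{n-1}\langle Z_{n-1},m_n\rangle\\
&=\ell_n+\delta\Psi+B-2\zeta_n+\zeta_{n-1}+c_{n-1}\langle Z_n,m_n\rangle-c_{n-1}\langle\delta Z,\delta m\rangle\\
&\ge\ell_n+\delta\Psi-\delta\zeta+B-c_{n-1}\langle\delta Z,\delta m\rangle .
\end{aligned} \tag{2.13}$$

The last step uses $\langle Z_n,m_n\rangle\le0$ and $c_{n-1}\le c_n$.

The terms of (2.12) and (2.13) which contain $\delta Y$ or $\delta Z$ add up to $-\langle\delta\omega,h\rangle$, where $h=h'+h''$ and

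$$h'=c_{n-1}\big(0,\,M(p_n-p_{n-1})\big),\qquad h''=c_n\big(-Q(q-p_n),\,M(q-p_n)\big).$$

By (2.2),

$$\langle\omega_n,x_{n-1}+h\rangle+\langle\omega_{n-1},x_{n-1}-h\rangle\le\Psi(x_{n-1}+h)+\Psi(x_{n-1}-h).$$

Rearranging and using convexity,

$$\langle\delta\omega,h\rangle-B\le\Omega_\Psi(x_{n-1};h)\le\tfrac12\Omega_\Psi(x_{n-1};2h')+\tfrac12\Omega_\Psi(x_{n-1};2h'').$$

By homogeneity we may take out the factor $c_{n-1}$ and apply Lemma 2.2 with $q_0=p_{n-1}$. For the first term $\theta=2$, and for the second $\theta=2c_n/c_{n-1}$. As $c_n\le2c_{n-1}$, the result is

$$\langle\delta\omega,h\rangle-B\le169\,c_{n-1}I(p_n\|p_{n-1})+336\,c_nI(q\|p_n). \tag{2.14}$$

Now apply (2.11) at time $n-1$ to the state $p_n$, add (2.12) and (2.13), and use (2.14). The coefficient of $c_{n-1}I(p_n\|p_{n-1})$ is $b-336-169\ge0$. Dropping this term leaves (2.11) at time $n$. ∎

We also need $\Psi$ to control the trace norm. Let $m$ be a state and $u=\|U\|_1$. Let $u_\pm$ be the traces of the positive and negative parts of $U$, and let $\mu_\pm$ be the masses which $m$ gives to the nonnegative and negative spectral subspaces of $U$. Then

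$$\|U+\xi m\|_1\ge|u_++\xi\mu_+|+|u_--\xi\mu_-|.$$

By the symmetry of $\xi$ and the triangle inequality, $\Psi(U,m)\ge\psi(u)$, where $\psi(u)=E|u+\xi|-\kappa$. Jensen's inequality gives $\psi(u)\ge u-\kappa$. Also $\psi(0)=\psi'(0)=0$, and $\psi''=2w\ge1/3$ on $[0,1]$. So $\psi(u)\ge u^2/6$ for $u\le1$, and $\psi(u)\ge1/6$ for $u\ge1$. Therefore

$$\|U\|_1\le\Psi(U,m)+\kappa,\qquad \|U\|_1\le\Psi(U,m)+\sqrt{6\Psi(U,m)}. \tag{2.15}$$

**PROOF OF THEOREM 2.1.** Take $q=p^*$ in (2.10). Then $\langle S_n,p^*\rangle=0$. To bound the last term, let $h=(0,-2c_nM(p^*-p_n))$. Using (2.2), the nonnegativity of $\Psi$, and Lemma 2.2 with $\theta=2$,

$$\langle\omega_n,h\rangle\le\Psi(x_n+h)-\Psi_n\le\Psi_n+\Omega_\Psi(x_n;h)\le\Psi_n+336\,c_nI(p^*\|p_n).$$

The last term of (2.10) is half of the left side. Hence

$$\tfrac12\Psi_n+\tfrac b2c_nI(p^*\|p_n)\le bc_n\varepsilon_n,\qquad\text{where}\quad\varepsilon_n=H-c_n^{-1}\sum_{k=0}^na_kF(p_k). \tag{2.16}$$

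In particular $0\le\varepsilon_n\le H$. By convexity, $F(\bar p_n)\le H-\varepsilon_n\le H$.

By (2.15) and (2.16), $\|V_n\|_1\le c_n\eta_n$, where $\eta_n=2b\varepsilon_n+\sqrt{12b\varepsilon_n}$. For $k\ge1$ we have $a_k/c_k=3/(k+5)$, so summation by parts gives

$$c_nQ\bar p_n=a_0Qp_0+\frac{3V_n}{n+5}+\sum_{k=1}^{n-1}\frac{3V_k}{(k+5)(k+6)}.$$

Here $a_0=60$. By (1.2) and (2.16), $\|Qp_0\|_1\le\|p_0-p^*\|_1\le2\sqrt{\varepsilon_0}$, so $a_0\|Qp_0\|_1\le9\eta_0$. It follows that, for all $n\ge0$,

$$c_n\|Q\bar p_n\|_1\le3(n+3)(n+4)\,\eta_n+3\sum_{k=0}^{n-1}(k+3)\,\eta_k. \tag{2.17}$$

Since $\eta_k\le2bH+\sqrt{12bH}$, this proves (a), with $K=10^4$.

By (a), every cluster point of $\bar p_n$ lies in $\mathscr K$ and is annihilated by $Q$. By compactness and the continuity of $F$, we get $\liminf F(\bar p_n)\ge H$. Thus $\varepsilon_n\to0$. Since $I(p^*\|p_n)\le2\varepsilon_n$ by (2.16), part (b) follows.

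Under the hypothesis of (c), $\varepsilon_j\le\langle f,Q\bar p_j\rangle\le\Lambda\|Q\bar p_j\|_1$. Fix $n$, and put

$$D=\max_{k\le n}(k+5)^2\varepsilon_k,\qquad A=\sqrt{12b}+2b\sqrt H.$$

As $\varepsilon_k\le\sqrt{H\varepsilon_k}$, we have $\eta_k\le A\sqrt D/(k+5)$ for $k\le n$. Then (2.17) gives $c_j\|Q\bar p_j\|_1\le6(j+3)A\sqrt D$ for $j\le n$, and so $(j+5)^2\varepsilon_j\le8\Lambda A\sqrt D$. Maximizing over $j$ shows that $D\le64\Lambda^2A^2$. Together with $I(p^*\|p_n)\le2\varepsilon_n$, this proves (c). ∎

We return to the intersection problem. Distances to sets are measured in the trace norm.

**COROLLARY 2.1.** *Let $\mathscr E_1,\dots,\mathscr E_t$ be closed, convex sets of states with nonempty intersection. Let $p^*$ be the $I$-projection of $r>0$ onto the intersection, and $H=I(p^*\|r)$. With one $I$-projection onto each set per cycle, the algorithm produces states $p_{nj}\in\mathscr E_j$ such that $I(p^*\|p_{nj})\to0$ for every $j$. After $n$ cycles, the state $\hat p_n=(tc_n)^{-1}\sum_j\sum_{k\le n}a_kp_{kj}$ satisfies*

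$$I(\hat p_n\|r)\le H,\qquad\frac1t\sum_{j=1}^t\operatorname{dist}(\hat p_n,\mathscr E_j)\le K\,\frac{H+\sqrt H}{n}. \tag{2.18}$$

*Suppose in addition that there are Hermitian $f_j$ with $\sum_jf_j=0$ and $\|f_j\|_\infty\le\Lambda$, such that $p^*$ is the $I$-projection of $\exp(\ln r-f_j)$ onto $\mathscr E_j$ for each $j$. Then $t^{-1}\sum_jI(p^*\|p_{nj})\le K\Lambda^2(1+H)/n^2$.*

**PROOF.** Apply Theorem 2.1 to the set of block diagonal states $q=t^{-1}\bigoplus_jq_j$ with $q_j\in\mathscr E_j$, and to the reference state $t^{-1}\bigoplus_jr$. Let $\Phi_1$ be the identity. Let $\Phi_2$ replace each diagonal block by the average of the diagonal blocks and delete the other blocks. With $q_\cdot=t^{-1}\sum_jq_j$, we have

$$F(q)=\frac1t\sum_jI(q_j\|r),\qquad\|Qq\|_1=\frac1{2t}\sum_j\|q_j-q_\cdot\|_1 .$$

Every matrix in the algorithm is block diagonal, so $\Pi$ splits into $t$ individual projections. Since $p_1=p_0$, the first $n$ cycles use $nt$ of them. Parts (a) and (b), with the convexity of the divergence, give the first assertions. For the last, take $f=\bigoplus_j2f_j$ in part (c). ∎

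No interior point is assumed, and $p^*$ may be singular. When $r$ and the members of the $\mathscr E_j$ are diagonal, all the iterates are diagonal, and the corollary applies to Dykstra's original problem.

With constant weights the same algorithm solves a game, and no consistency is required.

**THEOREM 2.2.** *Let $r=\mathbf 1/d$ and $c_n\equiv1$, and let $C$ be any Hermitian matrix. Put $\tilde p_n=n^{-1}\sum_1^np_k$ and $\tilde Y_n=n^{-1}\sum_1^nY_k$. Then $\|\tilde Y_n\|_\infty\le1$ and*

$$\langle C,\tilde p_n\rangle+\|Q\tilde p_n\|_1\le\min_{q\in\mathscr K}\langle C+Q^*\tilde Y_n,q\rangle+\frac{1024\ln d+3}{n}. \tag{2.19}$$

*In particular, $\tilde p_n$ minimizes $\langle C,q\rangle+\|Qq\|_1$ over $\mathscr K$ to within $(1024\ln d+3)/n$.*

**PROOF.** In (2.10) we have $0\le F\le\ln d$ and $S_n=n(C+Q^*\tilde Y_n)$. The last term is at most $2\kappa$, because $-2\kappa\mathbf 1\le Z_n\le0$. By (2.15), $\Psi_n\ge n\|Q\tilde p_n\|_1-\kappa$. This gives (2.19). The final assertion follows from $\langle\tilde Y_n,Qq\rangle\le\|Qq\|_1$. ∎

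When $\mathscr K$ is the set of all states, $\Pi$ is a normalized matrix exponential. With $C=0$ this is the game which Wu (2010) solved by matrix multiplicative weights, in $O(\varepsilon^{-2}\ln d)$ steps, in his proof that QIP = PSPACE. Theorem 2.2 needs $O(\varepsilon^{-1}\ln d)$ steps. Channels with diagonal output give games of the type treated by Jambulapati and Tian (2023).

The restriction to channels is only a normalization. Suppose $\mathcal A=\mathcal A_+-\mathcal A_-$, where the $\mathcal A_\pm$ are completely positive and $(\mathcal A_++\mathcal A_-)^*\mathbf 1\le\lambda\mathbf 1$. Put $s(q)=\operatorname{tr}q-\lambda^{-1}\operatorname{tr}(\mathcal A_++\mathcal A_-)q$ and

$$\Phi_1=\lambda^{-1}(\mathcal A_+\oplus\mathcal A_-)\oplus s,\qquad\Phi_2=\lambda^{-1}(\mathcal A_-\oplus\mathcal A_+)\oplus s .$$

These are channels, and $\|Qq\|_1=\|\mathcal Aq\|_1/\lambda$. Using the cost $C/\lambda$, we minimize $\langle C,q\rangle+\|\mathcal Aq\|_1$ to within $\lambda(1024\ln d+3)/n$.

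## 3. A lower bound.

Consider any deterministic method which knows $r$ and $t$ but learns about the sets only through *calls*. In a call it names an index $j$ and a Hermitian $g$, both depending on earlier answers, and receives the $I$-projection of $\exp(\ln r-g)$ onto $\mathscr E_j$. At the end it outputs a state $p$.

We show that no such method improves on the order in (2.18) when $n\ge H$. The proof follows the resisting oracle technique of Nemirovski and Yudin (1983). The distribution of constraints among the sets is as in Woodworth and Srebro (2016).

**THEOREM 3.1.** *Let $t\ge2$, $n\ge1$ and $H_0>0$. There is a dimension $d$ with the following property for $r=\mathbf 1/d$. For every deterministic method making at most $nt$ calls, there are sets $\mathscr E_1,\dots,\mathscr E_t$ of states, defined by linear equations and having a common point $v$ with $I(v\|r)\le H_0$, for which the output satisfies*

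$$\frac1t\sum_{j=1}^t\operatorname{dist}(p,\mathscr E_j)\ge\frac1{70}\min\Big\{1,\frac{H_0+\sqrt{H_0}}n\Big\}.$$

**PROOF.** Let $N=3n$. Divide the calls into $N$ consecutive stages of at most $\lfloor t/2\rfloor$ calls each. Choose parameters as follows:

- If $H_0\ge1$, let $B=1$, $l=N$ and $\theta=\min\{1,H_0/(N\ln3)\}$.
- If $H_0<1$, let $B=N$, $l=1$ and $\theta=(H_0/2)^{1/2}$.

Take $B$ blocks of $6(nt+2)3^l$ coordinates each. Split $1,\dots,N$ into $B$ runs of $l$ consecutive integers, one run for each block.

We construct diagonal matrices $\phi_1,\dots,\phi_N$, with $\phi_0=0$. The matrix $\phi_k$ is supported in a set $D_k$ of coordinates. If $k$ begins a run, $D_k$ is the whole block. Otherwise $D_k$ is the set where $\phi_{k-1}=1$. The $k$th equation is

$$\langle\phi_k-\phi_{k-1},q\rangle=\begin{cases}\theta/B,&k=1,\\0,&k>1.\end{cases}$$

It is imposed on every set which is not called during stage $k$. A call in stage $k$ is answered using those equations of index less than $k$ which have been imposed on the set in question.

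At the end of stage $k$, consider the diagonal matrices supported in $D_k$ with entries in $[-1,1]$. Require trace zero and orthogonality to all answers given so far. For $k=N$, also require orthogonality to the output. Let $\phi_k$ be a vertex of this polytope. There are at most $nt+2$ linear conditions, so at most $nt+2$ entries in $D_k$ differ from $\pm1$. Since the trace vanishes, the number of entries equal to 1 is at least $|D_k|/2-(nt+2)\ge|D_k|/3$.

In each block, take the uniform distribution on the set where the last $\phi_k$ of the run equals 1. Let $u$ be the average of these $B$ distributions, and put $v=(1-\theta)r+\theta u$. Then $\langle\phi_k,v\rangle=\theta/B$ for every $k\ge1$, so $v$ satisfies all the equations. Applied to an unfinished construction, the same argument shows that the provisional sets are nonempty.

We have $u\le3^lr$. If $H_0\ge1$, convexity gives $I(v\|r)\le\theta N\ln3\le H_0$. If $H_0<1$, the chi-square bound gives $I(v\|r)\le2\theta^2=H_0$.

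An answer given in stage $k$ is orthogonal to $\phi_k,\phi_{k+1},\dots$, so it satisfies every equation of index greater than $k$. The $k$th equation is not imposed on its set. Thus the answer belongs to the final set. Being optimal over a larger set, it is the true projection.

Since $\langle\phi_N,p\rangle=0$, the absolute errors of $p$ in the $N$ equations add up to at least $\theta/B$. At any coordinate, the nonzero values of $\phi_1,\dots,\phi_N$ form a string of ones followed by at most one other number in $[-1,1]$. Hence $\sum_k|\phi_k-\phi_{k-1}|\le4\cdot\mathbf 1$. It follows that, for $q\in\mathscr E_j$, the errors of $p$ in the equations imposed on $\mathscr E_j$ add up to at most $4\|p-q\|_1$.

Each equation is imposed on at least $t/2$ sets, so the mean distance is at least $\theta/(8B)$. This is at least $\min\{1,H_0/n\}/27$ when $H_0\ge1$, and at least $\sqrt{H_0}/(34n)$ when $H_0<1$. Either bound implies the theorem. ∎

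The dimension in Theorem 3.1 grows with $n$, and randomized methods are not covered. Both (2.18) and the lower bound concern the mean distance from the sets. For the largest distance, our upper bound loses a factor $t$.

## 4. An example.

Consider a system of $N$ qubits, so that $d=2^N$. We are given subsets $A_1,\dots,A_t$ of the qubits, which may overlap, and a state $\sigma_j$ on each. We want the state of maximum entropy whose marginal $q_{A_j}$ on $A_j$ is $\sigma_j$ for every $j$. In the diagonal case this is the problem addressed by iterative proportional fitting.

Let $\mathscr K$ be the set of all states and $r=\mathbf 1/d$, and put

$$\Phi_1q=\frac1t\bigoplus_jq_{A_j},\qquad\Phi_2q=\frac{\operatorname{tr}q}t\bigoplus_j\sigma_j .$$

Then $2\|Qq\|_1=t^{-1}\sum_j\|q_{A_j}-\sigma_j\|_1$. The ranges of $Q^*$ and $M^*$ consist of sums $\sum_jh_j$ with $h_j$ acting on $A_j$ alone. So, with $C=0$, every iterate $p_n$ is a Gibbs state of such a Hamiltonian. A cycle requires one matrix exponential of order $d$ and, by (2.3), two matrix logarithms on each $A_j$.

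Suppose the marginals are consistent. Then $H\le N\ln2$, and Theorem 2.1 shows that $O(N/\varepsilon)$ cycles bring the mean marginal error of $\bar p_n$ below $\varepsilon$. This count does not depend on $t$ or on the sizes of the $A_j$. The entropy of $\bar p_n$ is at least that of the solution. The Gibbs states $p_n$ converge to the solution even when it is singular and is therefore not a Gibbs state.

Suppose instead that every state has mean marginal error greater than $\varepsilon$. After $O(N/\varepsilon)$ cycles of Theorem 2.2 with $C=0$, inequality (2.19) shows that $Q^*\tilde Y_n$ is positive definite. In terms of the diagonal blocks $h_j$ of $\tilde Y_n$, the smallest eigenvalue of $\sum_jh_j$ exceeds $\sum_j\langle h_j,\sigma_j\rangle$. This is a certificate that the marginals are inconsistent.

These bounds count cycles, each of which handles matrices of order $2^N$. The constants in Section 2 are large and have not been tuned, and we make no claim about performance on small problems.
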